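**Research Article**

Claude

*Autonomous unpublished manuscript*

# Sharp Singular Value Bounds for Index Functions of Empirical Kernel Operators

We study the error made when an operator monotone index function is applied to the empirical operator of a Mercer kernel in place of the integral operator. We bound the expected number of its large singular values by a sum of scalar tails, one for each eigenvalue of the integral operator. This determines, up to absolute constants, the minimax size of the $k$th singular value of the error for every such function and every $k$ up to the sample size. Sharp rates in Schatten norms follow.

## 1. Introduction

This paper concerns the step in the analysis of spectral regularization where the prior condition is transferred from the population to the sample.

Let $X$ be a compact metric space, $\rho_X$ a probability measure on $X$, and $K$ a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. We rescale so that $K(x,x)\le1$. For an i.i.d. sample $\mathbf x=\{x_i\}_{i=1}^m$, consider on $\mathcal H_K$ the operators

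$$L_K=\int_XK_x\langle\cdot,K_x\rangle_K\,d\rho_X,\qquad T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\langle\cdot,K_{x_i}\rangle_K. \tag{1.1}$$

The eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $L_K$ satisfy $\sum_j\sigma_j\le1$. Prior conditions are expressed through $\varphi(L_K)$ for an index function $\varphi$, while a spectral algorithm only sees $T_{\mathbf x}$. The analyses in [1–3] therefore meet differences of the form

$$D=\varphi(T_{\mathbf x})-\varphi(L_K). \tag{1.2}$$

*Definition 1.1.* A continuous function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi\not\equiv0$ is an *operator monotone index function* if $0\le U\le V$ implies $\varphi(U)\le\varphi(V)$.

Throughout, $\varphi$ is such a function. By Löwner's theorem [4, Chapter V], there are $\beta\ge0$ and a positive measure $\mu$ on $(0,\infty)$ with

$$\varphi(t)=\beta t+\int\frac{t}{t+s}\,d\mu(s). \tag{1.3}$$

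In particular, $\varphi$ is increasing and concave. Examples are $t^r$ with $0<r\le1$, $t/(t+s)$, and $1/\log(1+1/t)$.

Ando's inequality [5] gives $\|D\|\le\varphi(\|T_{\mathbf x}-L_K\|)$, which is of order $\varphi(m^{-1/2})$. Zhu and Sun [1] take an inequality of this form as their definition of operator monotonicity. They apply it to both $\varphi(t)$ and $t^{1/2}$, and they observe that their rates for regularized least squares fall short of known ones. We ask how large $D$ really is, and in how many directions it can be large.

Write $s_k(A)$ for the $k$th largest singular value of $A$ and $\|A\|_p$ for the Schatten norm. Put

$$n(A;t)=\#\{k:s_k(A)>t\},\qquad q_\lambda(a)=ma\,\frac{\varphi^2(\lambda)}{\varphi^2(a)}\quad(a\ge\lambda>0). \tag{1.4}$$

*Example 1.2.* For the Kronecker kernel on a finite set, $L_K$ and $T_{\mathbf x}$ are the diagonal matrices of probabilities and of empirical frequencies. If $\varphi$ is a power and $\sigma_j\ge\lambda$, the $j$th entry of $D$ fluctuates on the scale $\varphi(\sigma_j)/\sqrt{m\sigma_j}$. It exceeds $\varphi(\lambda)$ with probability roughly $\exp(-c\,q_\lambda(\sigma_j+\lambda))$.

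For other kernels the two operators do not commute. Our main theorem shows that the diagonal count remains an upper bound. Below, an *estimator* is a measurable map from samples to operators on $\mathcal H_K$, which may depend on $K$.

**Theorem 1.3.** *There is an absolute constant $C_1\ge7$ with the following property.*

(i) *Let $\lambda\ge1/m$, and let $q\le q_\lambda$ be any monotone real function on $[\lambda,\lambda+1]$. For every $K$ and $\rho_X$,*

$$E\,n\big(D;C_1\varphi(\lambda)\big)\le C_1\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\,e^{-q(\sigma_j+\lambda)}. \tag{1.5}$$

*If $\varphi(t)/\sqrt t$ is monotone, as it is for every power, one may take $q=q_\lambda$.*

(ii) *Suppose $t\varphi'(t)\ge r\varphi(t)$ on $(0,1]$ for some $r>0$. Let $b_1\ge\dots\ge b_d\ge\lambda>0$ with $\sum_jb_j\le1$. There is a kernel of rank $d$ such that every estimator $\widehat A$ satisfies, for some $\rho_X$ with $b_j/2\le\sigma_j\le b_j$,*

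$$E\,n\big(\widehat A-\varphi(L_K);\,r\varphi(\lambda)/9\big)\ge\frac18\sum_{j=1}^de^{-q_\lambda(b_j+\lambda)}. \tag{1.6}$$

The monotonicity of $q$ cannot be dropped (Proposition 3.3). It costs nothing, however, in the worst case over kernels, where we obtain the answer for every $\varphi$.

**Theorem 1.4.** *For $1\le k\le m$, let*

$$\Delta_k=\max_{0<\sigma\le1/k}\varphi(\sigma)\min\left\{1,\sqrt{\frac{\log(e/(k\sigma))}{m\sigma}}\right\}. \tag{1.7}$$

(i) *For every $K$ and $\rho_X$, $E\,s_k(D)\le C_2\Delta_k$, where $C_2$ is an absolute constant.*

(ii) *There is a kernel on a finite set such that every estimator satisfies, for some $\rho_X$, $s_k(\widehat A-\varphi(L_K))\ge2^{-10}\Delta_k$ with probability at least $1/2$.*

The closest earlier results concern the linear case $\varphi(t)=t$. Intrinsic dimension inequalities [6, 7] bound the tail of $\|T_{\mathbf x}-L_K\|$ by an effective rank times one exponential, whose exponent is governed by $\sigma_1$. In (1.5) each eigenvalue has its own exponent. The sharper matrix inequalities of [8, 9] involve the ambient dimension. For Gaussian matrices with independent entries, a dimension-free description was obtained in [10].

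For nonlinear $\varphi$, the relative perturbation bounds used in [3] compare $\varphi(T_{\mathbf x}+\lambda)$ with $\varphi(L_K+\lambda)$ up to a factor. The expansions of [11] treat Gaussian samples and smooth functions, whereas our $\varphi$ may be singular at $0$, where the spectrum accumulates.

Section 2 contains the probabilistic lemmas. Section 3 proves the two theorems and the counterexample. Section 4 derives explicit rates.

## 2. Some Lemmas

The letters $C,c$ denote positive absolute constants unless stated otherwise. We use Weyl's inequality in the form

$$n(A+B;s+t)\le n(A;s)+n(B;t),\qquad s,t\ge0. \tag{2.1}$$

For symmetric $A$ we have $\operatorname{tr}A_+=\max_{0\le P\le I}\operatorname{tr}PA$. Hence $\operatorname{tr}A_+$ is monotone and subadditive in $A$, and it is at most $\|A\|_1$.

On $L^2(\rho_X^m;\mathbb R^d)$, let $E_i$ integrate out $x_i$, and let $\Pi_i=I-E_i$. These are commuting orthogonal projections. The eigenvalues of $\sum_i\Pi_i$ are the degrees of the Hoeffding decomposition. Let $\mathcal F_p$ be the sum of the eigenspaces of degree at most $p$.

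The first lemma uses the parameters of [8, 9]. Its proof is the classical splitting into creation, annihilation and preservation operators. Fock space methods for matrix concentration are developed in [12], and we do not claim the method as new.

**Lemma 2.1.** *Let $\xi(x)$ be a random symmetric $d\times d$ matrix such that, for every matrix $B$,*

$$m\|E\xi^2\|\le\tau^2,\qquad mE\langle\xi,B\rangle_{\rm HS}^2\le v^2\|B\|_2^2,\qquad\|\xi\|\le R.$$

*Then multiplication by $Y=\sum_i(\xi(x_i)-E\xi)$ maps $\mathcal F_p$ into $\mathcal F_{p+1}$ with norm at most $2(\tau+v\sqrt p+Rp)$.*

*Proof.* The centered matrix $Z=\xi-E\xi$ satisfies the first two bounds, and $\|Z\|\le2R$. Put $Z_i=Z(x_i)$. Since $E_iZ_iE_i=0$,

$$Y=U+U^*+W,\qquad U=\sum_i\Pi_iZ_iE_i=\sum_iZ_iE_i,\qquad W=\sum_i\Pi_iZ_i\Pi_i.$$

As $Z_i$ commutes with $E_j$ for $j\ne i$, the operator $U$ raises the degree by one, $U^*$ lowers it by one, and $W$ preserves it. For $\Psi\in\mathcal F_p$ we have $\sum_i\|\Pi_i\Psi\|^2\le p\|\Psi\|^2$. So the self-adjoint operator $W$ has norm at most $2Rp$ on $\mathcal F_p$.

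Expand $\|U\Psi\|^2$. The diagonal terms sum to at most $\tau^2\|\Psi\|^2$. For $i\neq j$, the vectors $Z_iE_i\Psi$ and $Z_jE_j\Psi$ lie in the ranges of $\Pi_i$ and $\Pi_j$, so

$$\langle Z_iE_i\Psi,Z_jE_j\Psi\rangle=\langle Z_ig,Z_jh\rangle,\qquad g=E_i\Pi_j\Psi,\quad h=E_j\Pi_i\Psi.$$

Fix all variables except $x_i,x_j$. Then $g$ depends only on $x_j$ and $h$ only on $x_i$, and

$$E\langle Z_ig,Z_jh\rangle=\sum_{a,b,c}E[Z_{ca}h_b]\,E[Z_{cb}g_a]. \tag{2.2}$$

By duality, $\|E[fZ]\|_2^2\le(v^2/m)Ef^2$ for scalar $f$. Apply the Cauchy–Schwarz inequality to (2.2), and then to the integral over the fixed variables. The $(i,j)$ term is at most $(v^2/m)\|\Pi_i\Psi\|\|\Pi_j\Psi\|$, and these terms sum to at most $v^2p\|\Psi\|^2$.

Thus $U$ has norm at most $\tau+v\sqrt p$ on $\mathcal F_p$. So does $U^*$, by duality, since it maps $\mathcal F_p$ into itself. $\square$

Now let $z=z(x)\in\mathbb R^d$ satisfy $|z|\le1$ and $Ezz^T=L=\operatorname{diag}(\sigma_j)$. Put

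$$T=\frac1m\sum_iz(x_i)z(x_i)^T,\qquad a_j=\sigma_j+\lambda,\qquad\omega_j=\sigma_j/a_j.$$

For a symmetric function $M$, define the matrices

$$\xi_{jk}=m^{-1}M(a_j,a_k)z_jz_k,\qquad Y_{jk}=M(a_j,a_k)(T-L)_{jk}. \tag{2.3}$$

Then $Y=\sum_i(\xi(x_i)-E\xi)$. For a set $\Omega$ of index pairs, $\xi_\Omega$ and $Y_\Omega$ keep only the entries in $\Omega$. Independence and $|z|\le1$ give

$$E\|Y_\Omega\|_2^2\le\frac1m\sum_k\sigma_k\max_{j:(j,k)\in\Omega}M^2(a_j,a_k). \tag{2.4}$$

The next lemma is the main step. Its grouping of coordinates is modeled on [10], and the groups are recombined by an almost orthogonality argument of Cotlar–Stein type.

**Lemma 2.2.** *Let $\Lambda\subset(0,\infty)$ be an interval containing all $a_j$. Let $q$ be monotone on $\Lambda$ with $1\le q(a)\le ma$, and put $q_{ab}=\min\{q(a),q(b)\}$. Suppose that $M\in C^1(\Lambda^2)$ is symmetric and*

$$M^2(a,b)\le\frac{m}{q_{ab}\max\{a,b\}}. \tag{2.5}$$

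*Suppose also that either $M(a,b)=h(a)h(b)$, or*

$$|a\,\partial_aM(a,b)|\le\sqrt{\frac m{q_{ab}}}\,\frac{\sqrt a}{\max\{a,b\}}. \tag{2.6}$$

*Then, with an absolute constant $C_0$,*

$$E\operatorname{tr}(Y^2-C_0I)_+\le C_0\sum_j\omega_je^{-q(a_j)}. \tag{2.7}$$

*Proof.* Say that $j$ has level $l\ge0$ if $2^l\le q(a_j)<2^{l+1}$. Let $P_l$ project onto the coordinates of level $l$, and $Q_l$ onto those of level greater than $l$. Let $w_l$ be the sum of $\omega_j$ over level $l$. It suffices to prove (2.7) with its sum replaced by the smaller quantity

$$H_0=\sum_lw_l\exp(-2^{l+1}).$$

*Step 1: parameters.* Suppose that $\Omega$ involves only levels at least $l$. By (2.5) and $q(a)\le ma$, we have $|M|\le m2^{-l}$ on $\Omega$. Also, $E\langle z,Bz\rangle^2\le E|Bz|^2=\sum_{j,k}B_{jk}^2\sigma_k$ for every $B$. Together with (2.5), these facts give

$$\|\xi_\Omega\|\le2^{-l},\qquad mE\langle\xi_\Omega,B\rangle_{\rm HS}^2\le2^{-l}\|B\|_2^2. \tag{2.8}$$

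If all columns of $\Omega$ have level $l$, then (2.4) gives $E\|Y_\Omega\|_2^2\le w_l$.

Next let $J\subset\{q\ge2^l\}$ be a compact interval, and let $P_J$ project onto $\{j:a_j\in J\}$. Let $u$ be a vector supported on levels at least $l$. Assume that either $\max J\le2\min J$, or all $a_k$ with $u_k\ne0$ lie on one side of $J$. We claim that

$$mE|P_J\xi u|^2\le9\cdot2^{-l}|u|^2. \tag{2.9}$$

Put $F(a)=\sum_kM(a,a_k)z_ku_k$ and $\eta=(m2^{-l})^{1/2}|u|$. Then $|P_J\xi u|\le m^{-1}\max_J|F|$. The $z_k$ are orthogonal in $L^2$, so $\|F(a)\|_{L^2}\le\eta$ on $J$ by (2.5).

In the product case the maximum of $|F|$ is attained at a deterministic point, and (2.9) follows. In the other case, (2.6) gives

$$\|F'(a)\|_{L^2}\le\frac\eta a\max_{k:u_k\ne0}\min\Big\{\frac a{a_k},\frac{a_k}a\Big\}^{1/2}.$$

Under either assumption on $J$, the integral of this bound over $J$ is at most $2\eta$. Hence $\|\max_J|F|\|_{L^2}\le3\eta$, which proves (2.9).

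*Step 2: diagonal blocks.* Let $\nu_j=\lfloor\log_2a_j\rfloor$. Write $P_lYP_l=N_l+N_l'$, where $N_l$ keeps the entries with $|\nu_j-\nu_k|\le2^{l+2}$. In every entry of $N_l'$, one of $a_j,a_k$ exceeds the other by a factor larger than $\exp(2^{l+1})$. By symmetry and (2.4),

$$E\|N_l'\|_2^2\le2w_l\exp(-2^{l+1}). \tag{2.10}$$

For $N_l$, group the rows according to $\nu_j$ and apply (2.9) to each group. Each coordinate of $u$ is used by at most $2^{l+3}+1\le9\cdot2^l$ groups. So Lemma 2.1 applies with $\tau=9$ and the parameters (2.8). For $p=2^l$, multiplication by $N_l$ therefore has norm at most $22$ on $\mathcal F_p$.

The columns of $N_l$ lie in $\mathcal F_1$. Multiplying them $p$ times by $N_l$ gives $E\operatorname{tr}N_l^{2p+2}\le22^{2p}w_l$. Hence

$$E\operatorname{tr}\big(N_l^2-(22e)^2I\big)_+\le(22e)^{-2p}E\operatorname{tr}N_l^{2p+2}\le w_l\exp(-2^{l+1}). \tag{2.11}$$

*Step 3: off-diagonal blocks.* Let $G_l=Q_lYP_l$ and $G=\sum_lG_l$. Since $q$ is monotone, $\{2^l\le q<2^{l+1}\}$ and $\{q\ge2^{l+1}\}$ are disjoint intervals. By (2.9), Lemma 2.1 applies to $G_l+G_l^T$ with $\tau=3\cdot2^{-l/2}$. Constant projections preserve $\mathcal F_p$, so the resulting bound also holds for $G_l$ and $G_l^T$ separately.

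Fix $k\ge l$ and put $p=2^l$. On $\mathcal F_{4p}$, multiplication by $G_k$ or $G_k^T$ has norm at most

$$2\big(3\cdot2^{-k/2}+\sqrt{4p2^{-k}}+4p2^{-k}\big)\le18\cdot2^{-(k-l)/2}.$$

Let $B=G_k^TG_l$. The product $(B^TB)^p$ has $2p$ factors of index $l$ and $2p$ factors of index $k$. Its rightmost factor $G_l$ has columns in $\mathcal F_1$, and $E\|G_l\|_2^2\le w_l$. Applying the last bound to the other factors gives

$$E\sum_is_i(B)^{4p}=E\|(B^TB)^p\|_2^2\le\big(324\cdot2^{-(k-l)/2}\big)^{4p}w_l.$$

Put $\varepsilon_{kl}=324e\cdot2^{-|k-l|/2}$, and split the singular value decomposition of $B$ at $\varepsilon_{kl}$. This gives $B=B'+B''$, both supported in the block $(k,l)$, with

$$\|B'\|\le\varepsilon_{kl},\qquad E\|B''\|_1\le\varepsilon_{kl}^{1-4p}E\sum_is_i(B)^{4p}\le\varepsilon_{kl}\,w_l\exp(-2^{l+1}).$$

For $k<l$ use the transposes. The row and column sums of $(\varepsilon_{kl})$ are bounded by an absolute constant. By the Schur test, $G^TG=\sum_{k,l}G_k^TG_l$ is the sum of a matrix of norm at most $C$ and a matrix of expected trace norm at most $CH_0$. Thus

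$$E\operatorname{tr}(GG^T-CI)_+=E\operatorname{tr}(G^TG-CI)_+\le CH_0. \tag{2.12}$$

*Step 4: conclusion.* The matrices $N=\sum_lN_l$ and $N'=\sum_lN_l'$ are block diagonal, and $Y=N+N'+G+G^T$. Therefore

$$Y^2\le4(N^2+N'^2+G^TG+GG^T).$$

Now (2.10)–(2.12) give (2.7). $\square$

For the lower bounds we use $X_d=\{0,\pm1,\dots,\pm d\}$, with $K(j,j)=1$ for $j\ge1$ and all other values of $K$ equal to zero. Then $L_K=\operatorname{diag}(\rho_X\{1\},\dots,\rho_X\{d\})$. We need three standard facts about the Kullback–Leibler divergence; see [13, Chapter 2].

- (a) $\mathrm{KL}(\rho^m,\rho_0^m)\le m\chi^2(\rho,\rho_0)$.
- (b) The two error probabilities of any test between $P$ and $P_0$ sum to at least $\frac12e^{-\mathrm{KL}(P,P_0)}$.
- (c) $P(S)\log(1/P_0(S))\le\mathrm{KL}(P,P_0)+\log2$ for every event $S$.

The following is a version of Assouad's lemma.

**Lemma 2.3.** *Let $b_j>0$, $\sum_{j\le d}b_j\le1$, and $0<h_j\le1$. For $\epsilon\in\{0,1\}^d$, let $\rho_\epsilon\{\pm j\}=b_j(1\pm\epsilon_jh_j)/2$, with the remaining mass at $0$. For every estimator and every $t>0$,*

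$$2^{-d}\sum_\epsilon E_\epsilon\,n\big(\widehat A-\varphi(L_K);t\big)\ge\frac18\sum_{j:\ b_jh_j\varphi'(b_j)>4t}e^{-mb_jh_j^2}. \tag{2.13}$$

*Proof.* Let $A_\epsilon$ be the value of $\varphi(L_K)$ under $\rho_\epsilon$. Draw $\epsilon$ uniformly, then the sample from $\rho_\epsilon^m$, and then $\epsilon'$ independently from the posterior distribution. The pairs $(\widehat A,\epsilon)$ and $(\widehat A,\epsilon')$ have the same law. By (2.1), the left side of (2.13) is at least $\frac12E\,n(A_\epsilon-A_{\epsilon'};2t)$.

The matrix $A_\epsilon-A_{\epsilon'}$ is diagonal. If $\epsilon_j\ne\epsilon'_j$, its $j$th entry has modulus at least $b_jh_j\varphi'(b_j)/2$, by concavity. Given the other coordinates of $\epsilon$, the bit $\epsilon'_j$ is a randomized test between two distributions with $\chi^2$ divergence $b_jh_j^2$. By (a) and (b), $P(\epsilon_j\ne\epsilon_j')\ge\frac14e^{-mb_jh_j^2}$. $\square$

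## 3. Error Analysis

We first reduce Theorem 1.3(i) to finite dimension. Almost surely, $K_x$ lies in the closed span of the eigenvectors of $L_K$ with positive eigenvalues. Let $z(x)$ be its projection onto the first $d$ of them. As $d$ increases, the matrices $T,L$ of Section 2 converge in norm to $T_{\mathbf x},L_K$, so $\varphi(T)-\varphi(L)\to D$. Since $n(\cdot\,;t)$ is lower semicontinuous, Fatou's lemma shows that it suffices to treat $T$ and $L$.

Normalize $\varphi(\lambda)=1$, and write $H=\sum_j\omega_je^{-q(a_j)}$. Note that $q(a)\le q_\lambda(a)\le ma$. Concavity gives $0\le\varphi(t+\lambda)-\varphi(t)\le1$, so

$$\big\|\varphi(T)-\varphi(L)-[\varphi(T+\lambda)-\varphi(L+\lambda)]\big\|\le1. \tag{3.1}$$

Put $J_s=(L+\lambda+s)^{-1/2}$ and $\Theta_s=J_s(T-L)J_s$. Then

$$(T+\lambda+s)^{-1}=J_s(I+\Theta_s)^{-1}J_s=J_s\big[I-\Theta_s+\Theta_s^2(I+\Theta_s)^{-1}\big]J_s.$$

Inserting this into (1.3) gives the error decomposition

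$$\varphi(T+\lambda)-\varphi(L+\lambda)=Y-\Gamma,\qquad\Gamma=\int sJ_s\Theta_s^2(I+\Theta_s)^{-1}J_s\,d\mu(s). \tag{3.2}$$

Here $Y$ is the matrix (2.3) associated with

$$M(a,b)=\frac{\varphi(a)-\varphi(b)}{a-b}=\beta+\int\frac{s\,d\mu(s)}{(a+s)(b+s)}.$$

**Proposition 3.1.** *The linear term satisfies $E\,n(Y;C)\le CH$.*

*Proof.* With $\bar a=\max\{a,b\}$, concavity gives

$$0\le M(a,b)\le\frac{\varphi(\bar a)}{\bar a}=\sqrt{\frac m{\bar a\,q_\lambda(\bar a)}}. \tag{3.3}$$

Moreover,

$$|a\,\partial_aM(a,b)|=\int\frac{as\,d\mu(s)}{(a+s)^2(b+s)}\le\min\Big\{M(a,b),\frac{\varphi(a)}b\Big\}.$$

Use the first bound when $a\ge b$ and the second when $a<b$. This shows that (2.5) and (2.6) hold on the interval $\{q\ge1\}$. Let $Y_1$ be the principal submatrix of $Y$ on $\{j:q(a_j)\ge1\}$. Lemma 2.2, applied to these coordinates of $z$, gives $E\,n(Y_1;\sqrt{C_0+1})\le C_0H$.

The indices with $q(a_j)<1$ have total weight $\sum\omega_j\le eH$. At most $2eH$ of them satisfy $\sigma_j\ge\lambda$. The entries in their rows and columns form a matrix $Y_2$ of rank at most $4eH$.

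Let $Y_3=Y-Y_1-Y_2$. Each of its entries has an index $k$ with $q(a_k)<1$. Every index $j$ occurring in $Y_3$ satisfies $q_\lambda(a_j)\ge1/2$. Indeed, either $q(a_j)\ge1$, or $a_j<2\lambda$, in which case $\varphi(a_j)\le a_j/\lambda$ gives $q_\lambda(a_j)\ge m\lambda^2/a_j\ge1/2$. By symmetry, (2.4) and (3.3),

$$E\,n(Y_3;1)\le E\|Y_3\|_2^2\le4eH.$$

The three bounds combine by (2.1). $\square$

**Proposition 3.2.** *The remainder satisfies $E\,n(\Gamma;C)\le CH$.*

*Proof.* The integrand of $\Gamma$ equals $V_s^T\Theta_s^2V_s$, where $V_s=\sqrt s\,(I+\Theta_s)^{-1/2}J_s$. For every sample, $V_s$ is a contraction, because $V_s^TV_s=s(T+\lambda+s)^{-1}$. Define

$$\theta_s^2=\max_{\lambda\le a\le\lambda+1}\frac a{(a+s)\varphi^2(a)},\qquad\tilde q=\max\{q,1\}.$$

We have $q(a)\le m(a+s)\theta_s^2$ and $1\le m\lambda\le m(\lambda+s)\theta_s^2$. Hence $\tilde q(a)\le m(a+s)\theta_s^2$. Also $\tilde q(a)\le ma$. The product $\theta_s^{-1}(a+s)^{-1/2}(b+s)^{-1/2}$ therefore satisfies the hypotheses of Lemma 2.2 with $\tilde q$, and

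$$E\operatorname{tr}(\Theta_s^2-C_0\theta_s^2I)_+\le C_0\theta_s^2H. \tag{3.4}$$

To integrate this bound, put $\lambda'=\lambda+1$ and write $\varphi(a)^{-2}=\varphi(\lambda')^{-2}+\int_a^{\lambda'}2\varphi^{-3}d\varphi$. Since $a/(a+s)$ increases with $a$,

$$\theta_s^2\le\frac{\lambda'}{\lambda'+s}\frac1{\varphi^2(\lambda')}+\int_\lambda^{\lambda'}\frac b{b+s}\frac{2\,d\varphi(b)}{\varphi^3(b)}.$$

By (1.3) it follows that

$$\int\theta_s^2\,d\mu(s)\le\frac1{\varphi(\lambda')}+\int_\lambda^{\lambda'}\frac{2\,d\varphi}{\varphi^2}\le2.$$

Consequently $0\le\Gamma\le2C_0I+B$, where

$$B=\int V_s^T(\Theta_s^2-C_0\theta_s^2I)_+V_s\,d\mu(s)\ge0.$$

By (3.4), $E\,n(\Gamma;2C_0+1)\le E\operatorname{tr}B\le2C_0H$. $\square$

*Proof of Theorem 1.3.* Part (i) follows from (2.1), (3.1), (3.2) and the two propositions.

For (ii), apply Lemma 2.3 with $h_j=\varphi(\lambda)/\varphi(b_j+\lambda)$ and $t=r\varphi(\lambda)/9$. Then $mb_jh_j^2\le q_\lambda(b_j+\lambda)$. Since $\varphi(b_j+\lambda)\le2\varphi(b_j)$, we also have $b_jh_j\varphi'(b_j)\ge r\varphi(\lambda)/2>4t$ for every $j$. $\square$

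*Proof of Theorem 1.4.* (i) We show that, for $0<\delta<1$,

$$P\big(s_k(D)>C_1^{3/2}\Delta_k/\sqrt\delta\big)\le\delta. \tag{3.5}$$

Integration then gives the claim.

Choose $\lambda$ with $\varphi^2(\lambda)=C_1\Delta_k^2/\delta$. If there is none, (3.5) follows from $\|D\|\le\varphi(1)$. Since $\varphi(\lambda)>\Delta_k\ge\varphi(1/m)$, we have $\lambda>1/m$. Take $q(a)=\log(C_1/(ka\delta))$. We check that $q\le q_\lambda$ in two cases.

If $\lambda\le a\le1/k$, then $\varphi(a)>\Delta_k$, so (1.7) forces $\varphi^2(a)\log(e/(ka))\le ma\Delta_k^2$. Also $q(a)\le(C_1/\delta)\log(e/(ka))$, and hence $q(a)\le q_\lambda(a)$.

If $a>1/k$, then concavity and the choice $\sigma=1/k$ in (1.7) give $\varphi^2(a)\le k^2a^2\varphi^2(1/k)\le mka^2\Delta_k^2$. Hence $q_\lambda(a)\ge C_1/(ka\delta)\ge q(a)$.

With this $q$, the right side of (1.5) equals $k\delta\sum_j\sigma_j\le k\delta$. Markov's inequality proves (3.5).

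(ii) Let $\sigma$ attain the maximum in (1.7), and put

$$\ell=\log\frac e{k\sigma},\qquad\nu=\big\lceil\sqrt{m\sigma/\ell}\,\big\rceil,\qquad b=\Big\lfloor\frac{64}{k\sigma}\Big\rfloor.$$

Among the points $(\sigma/256)(i/\nu)^2$, $0\le i\le\nu$, there are neighbors $u<v$ with

$$g:=\varphi(v)-\varphi(u)\ge\frac{\varphi(\sigma/256)}\nu\ge\frac{\Delta_k}{512},\qquad\frac{(v-u)^2}v\le4(\sqrt v-\sqrt u)^2\le\frac\ell{64m}.$$

Take $d=2kb$. Let $\rho_0$ give mass $v$ to each nonzero point of $X_d$ and the rest to $0$. This is possible because $2dv\le1$.

Split $\{1,\dots,d\}$ into $2k$ groups of size $b$. A word $w\in\{1,\dots,b\}^{2k}$ selects one index in each group. Define $\rho_w$ by moving mass $v-u$ from $j$ to $-j$ for every selected $j$. By (a), $\mathrm{KL}(\rho_w^m,\rho_0^m)\le k\ell/16$.

A Hamming ball of radius $k$ contains at most $(4b)^k$ words. Greedy selection therefore gives $N\ge(b/4)^k$ words at mutual distance at least $k$. In particular, $\log N\ge\max\{k\ell,\log16\}$.

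Let $A_w$ be the value of $\varphi(L_K)$ under $\rho_w$. For two distinct selected words, $s_{2k-1}(A_w-A_{w'})=g$. By Weyl's inequality, the events $S_w=\{s_k(\widehat A-A_w)<g/2\}$ are disjoint. One of them has $\rho_0^m(S_w)\le1/N$, and (c) gives $\rho_w^m(S_w)\le\frac1{16}+\frac14<\frac12$. $\square$

When $\varphi(t)/\sqrt t$ oscillates, the diagonal count can fail.

**Proposition 3.3.** *No absolute constant makes (1.5) true with $q=q_\lambda$ for all operator monotone index functions.*

*Proof.* Triangular truncation has norm at least $c\log d$ on real $d\times d$ matrices with the operator norm [14]. The unit ball is the convex hull of the orthogonal matrices. So there are an orthogonal matrix $O$ and a unit vector $w$ with $|(O_{jk}1_{k\le j})w|\ge c\log d$. For large $d$ and $1\le j,k\le d$, set

$$t_k=\frac{d^{-4k}}{2d},\qquad u_j=\frac{d^{-4j-2}}{2d},\qquad\varphi(t)=\sum_{i=1}^d\frac{\sqrt{t_i}\,t}{t+t_i}.$$

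Draw $j$ uniformly from $\{1,\dots,d\}$, then $\nu$ uniformly from $\{1,\dots,d^{4j+2}\}$, and an independent uniform sign $\epsilon$. With orthonormal vectors $e_k,e_{j,\nu}$, put

$$z=\sum_k\sqrt{dt_k}\,O_{jk}e_k+2^{-1/2}\epsilon\,e_{j,\nu}.$$

Use the linear kernel on the finite range of $z$. Then $|z|\le1$, and $L_K$ is diagonal with eigenvalue $t_k$ on $e_k$ and $u_j$ on $e_{j,\nu}$.

Summing geometric series gives $\varphi^2(t_k)\le t_k$ and $\varphi^2(u_j)\le Cd^{-2}u_j$. Choose $\lambda$ by $m\varphi^2(\lambda)=2\log d$. As $m\to\infty$, we have $\lambda\to0$ and $m\lambda\to\infty$. The sum in (1.5), with $q=q_\lambda$, has limit at most

$$d^{-1}+d^{4d+3}e^{-cd^2\log d}\le2/d.$$

On the other hand, the divided difference of $\varphi$ satisfies

$$\sqrt{t_k}\,M(u_j,t_k)=\sum_i\frac{t_i}{u_j+t_i}\frac{\sqrt{t_it_k}}{t_i+t_k},$$

which is within $Cd^{-2}$ of $\frac121_{k\le j}$. Identify $w$ with $\sum_kw_ke_k$. The component of $m\xi w$ in the span of the $e_{j,\nu}$ is centered, with second moment

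$$\frac12\sum_j\Big(\sum_k\sqrt{t_k}\,M(u_j,t_k)O_{jk}w_k\Big)^2\ge c\log^2d.$$

By the central limit theorem and the delta method, $\sqrt m\,Dw$ converges in law to a centered Gaussian vector $G$ with $E|G|^2\ge c\log^2d$. Since $E|G|^4\le3(E|G|^2)^2$, the Paley–Zygmund inequality yields

$$\liminf_{m\to\infty}P\big(\sqrt m\,\|D\|>c\log d\big)\ge1/12.$$

The proposed inequality would give $\limsup_mP(\sqrt m\|D\|>C\sqrt{\log d})\le C/d$. This is a contradiction for large $d$. $\square$

## 4. Convergence Rates

Let $\mathcal N(\lambda)=\sum_j\sigma_j/(\sigma_j+\lambda)\le1/\lambda$ be the effective dimension. If $\varphi(t)/\sqrt t$ is monotone, then for all $\lambda>0$,

$$E\,n\big(D;C_1\varphi(\lambda)\big)\le C_1\mathcal N(\lambda)e^{-m\lambda/2}+C_1\sum_{\sigma_j>\lambda}\exp\Big(-\frac{m\sigma_j\varphi^2(\lambda)}{2\varphi^2(\sigma_j)}\Big). \tag{4.1}$$

For $\lambda\ge1/m$ this follows from (1.5), since concavity gives $q_\lambda(\sigma+\lambda)\ge\frac12q_\lambda(\max\{\sigma,\lambda\})$. For $\lambda<1/m$, use $n(D;\varphi(\lambda))\le n(T_{\mathbf x};\lambda)+n(L_K;\lambda)$. The expectation of this sum is at most $4\mathcal N(\lambda)$, by concavity of $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$.

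### 4.1. Operator Norm and Singular Values

For $\varphi(t)=t^r$, formula (1.7) gives, with constants depending on $r$,

$$\Delta_k\asymp\Big(\frac{\log(em/k)}m\Big)^r\quad(0<r\le\tfrac12),\qquad\Delta_k\asymp\frac{k^{1/2-r}}{\sqrt m}\quad(\tfrac12<r\le1). \tag{4.2}$$

For general $\varphi$, the quantity $\sqrt m\,\Delta_1$ increases to $\sup_{0<\sigma\le1}\varphi(\sigma)\sqrt{\log(e/\sigma)/\sigma}$. Thus $\varphi(L_K)$ can be estimated in operator norm at the rate $m^{-1/2}$, uniformly over kernels and distributions, if and only if $\varphi(t)=O(\sqrt{t/\log(1/t)})$ as $t\to0$.

For a given kernel we have the following bound.

**Corollary 4.1.** *Let $\varphi(t)/\sqrt t$ be monotone, $0<\delta<1$, and $\lambda_0=(2/m)\log\big(2C_1(1+\mathcal N(1/m))/\delta\big)$. With confidence $1-\delta$,*

$$\|D\|\le C\varphi(\lambda_0)+C\max_{j:\sigma_j>\lambda_0}\varphi(\sigma_j)\sqrt{\frac{\log(2j/\delta)}{m\sigma_j}}. \tag{4.3}$$

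*Proof.* Take the least $\lambda\ge\lambda_0$ such that $m\sigma_j\varphi^2(\lambda)\ge2\varphi^2(\sigma_j)\log(4C_1j^2/\delta)$ whenever $\sigma_j>\lambda_0$. Then the right side of (4.1) is at most $\delta/2+\sum_j\delta/(4j^2)<\delta$. If no such $\lambda$ exists, use $\|D\|\le\varphi(1)$. $\square$

### 4.2. Schatten Norms

Here the constants depend only on $p,r,\gamma$.

**Corollary 4.2.** *Let $0<r\le1$, $0<p<\infty$, and $m\ge2$.*

(i) *If $r\ge1/2+1/p$, then $(E\|T_{\mathbf x}^r-L_K^r\|_p^p)^{1/p}\le Cm^{-1/2}$ for every kernel.*

(ii) *If $\sigma_j\le j^{-1/\gamma}$ with $0<\gamma<\min\{1,pr\}$, then*

$$\big(E\|T_{\mathbf x}^r-L_K^r\|_p^p\big)^{1/p}\le C\begin{cases}m^{-r+\gamma/p},&r<\frac12+\frac\gamma p,\\[2pt] m^{-1/2}(\log m)^{1/p},&r=\frac12+\frac\gamma p,\\[2pt] m^{-1/2},&r>\frac12+\frac\gamma p.\end{cases} \tag{4.4}$$

*No estimator has a better order uniformly over this class.*

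*Proof.* We have $\|D\|_p^p=\int_0^\infty n(D;t)\,d(t^p)$, so we integrate (4.1) against $d(\lambda^{pr})$. We use $\mathcal N(\lambda)\le C\lambda^{-\gamma}$, with $\gamma=1$ in case (i).

The first term of (4.1) contributes at most $Cm^{\gamma-pr}$. For $r\le1/2$, the second term is at most twice the first. For $r>1/2$, it contributes at most

$$C\sum_j\min\big\{\sigma_j^{pr},\ m^{-p/2}\sigma_j^{p(r-1/2)}\big\}.$$

Since $\sum_j\sigma_j\le1$, this proves (i). In case (ii), splitting the sum at $j=m^\gamma$ shows that the total is at most

$$Cm^{-p/2}\sum_{j\le m^\gamma}j^{-p(r-1/2)/\gamma}, \tag{4.5}$$

which gives (4.4).

For the lower bound, apply Lemma 2.3 to the indices $j\le m^\gamma$, with $b_j=cj^{-1/\gamma}$ and $h_j=(j^{1/\gamma}/m)^{1/2}$. Here $c\le1$ is chosen so that $\sum_jb_j\le1$. Then $mb_jh_j^2\le1$, and integrating (2.13) against $d(t^p)$ gives a positive multiple of (4.5). $\square$

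### 4.3. Spectral Regularization

In the proof of [1, Theorem 1.5], the quantity $\zeta\asymp m^{-1/2}$ enters only through the bounds on $\|T_{\mathbf x}^{1/2}-L_K^{1/2}\|$ and $\|D\|$. For $\varphi(t)=t^r$ with $r\le1/2$, Corollary 4.1 allows $\zeta$ to be replaced by a multiple of $m^{-1}\log(2m/\delta)$.

In the notation of [1], the choice $\lambda^\alpha=m^{-1/(1+2r)}$ then improves the rate $m^{-r/2}$ of their Corollaries 4.1(i) and 4.2(i) to $m^{-r/(1+2r)}$ at fixed confidence. This learning rate is already known by other methods [3, 15]. The calculation shows that, in this range, the loss observed in [1] comes entirely from the use of Ando's inequality.

Our bounds have two limitations. They concern functions that are operator monotone on the whole half-line, a smaller class than the one defined in [1]. Also, the terms of (1.5) with $\sigma_j\ll\lambda$ are of Bernstein type. They suffice for the minimax results above, but we do not claim that they are sharp for each individual spectrum.
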